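# Tuning the Kalman Filter Online: Polylogarithmic Regret in Polynomial Time for Regression with Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order algorithms for non-stationary regression must be told how the target drifts. When the drift differs between directions, this information is a covariance matrix, which is too large for grid search and has a non-concave likelihood. We give a polynomial-time algorithm whose cumulative loss exceeds that of the Kalman filter with the true covariances by $\mathrm{poly}(d)\log^3T$. The drift and the noise are sub-Gaussian. The inputs and the time-varying dynamics are arbitrary fixed sequences, and we assume no excitation, identifiability or stability margin. More generally, we obtain regret $O(p^3\log^3T)$ for every family of covariance matrices that depends linearly on $p$ unknown parameters. We also prove that the labels cannot be allowed to be adversarial. Under a standard cryptographic assumption, no polynomial-time learner competes with the best-tuned filter on such labels, even up to a polynomial factor.

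## 1 Introduction

In online regression a learner sees an input, predicts a real label, and then observes that label. In many applications the relation between inputs and labels keeps changing, so the learner must decide how quickly to forget its past.

Moroshko and Crammer [20] derived an algorithm for this problem, LASER, from a last-step min-max principle. LASER is a shrunken Kalman filter for a target that performs an isotropic random walk, and the size of the steps is a parameter. They asked for algorithms that find the amount of drift by themselves. As long as the drift is summarized by one number, this question is now well understood. Optimal worst-case rates are attained, up to logarithmic factors, without knowing that number [2, 17].

One number is often a poor summary. In a rating system some preferences change within days, others last for years, and many move together. The natural benchmark is then the Kalman filter that knows the covariance matrix $Q$ of the drift. Under persistent drift, a filter with the wrong matrix generally loses a constant amount on every round, and an optimal worst-case rate does not prevent this.

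Learning $Q$ while filtering is the classical problem of adaptive Kalman filtering [19, 4]. Aggregating over a grid of matrices takes time exponential in $d^2$, and the likelihood of a covariance model may have several local maxima [10]. Efficient algorithms with polylogarithmic regret are known for time-invariant systems [27, 9, 23], where the steady-state filter is a fixed linear function of the past. In regression the inputs change on every round, and the coefficients of the filter depend non-linearly on all of them.

We determine when a polynomial-time learner can compete with the correctly tuned filter.

- **With random drift and noise it can, for every input sequence.** Our algorithm has regret $O(d^6\log^3(dT))$ against the Kalman filter that knows all the covariances (Corollary 7). The result holds for any linearly parameterized covariance (Theorem 6), and extends to a large class of unknown dynamics (Corollary 8).
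- **With adversarial labels it cannot.** If pseudorandom functions exist in $\mathsf{NC}^1$, then regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ against the best $Q$ is unattainable in polynomial time (Theorem 9). An inefficient learner has logarithmic regret on the same problem.

To our knowledge, the first result is the first efficient polylogarithmic regret bound for tuning the Kalman filter of a general time-varying system.

The algorithm does not climb the likelihood. It keeps a convex set of candidate parameters, predicts with the center of this set, and uses the gradient of the likelihood only to cut the set. At an arbitrary point this gradient can be misleading. At the center of a set of *positive definite* matrices, however, no variance is underestimated by more than a factor $O(p)$. We show that this makes the gradient reliable whenever the center predicts badly.

## 2 Problem Setting

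On round $t=1,\dots,T$ the learner receives $x_t\in\mathbb R^d$, outputs a prediction, and observes $y_t\in\mathbb R$. Our main example is the drifting model

$$y_t=x_t^\top u_t+n_t,\qquad u_t=A_tu_{t-1}+w_t. \tag{1}$$

Here $u_1$, the steps $w_t$ and the noises $n_t$ are independent and centered, with unknown covariances $P$, $Q$ and $R$. The matrix $A_t$ is revealed together with $x_t$. The covariance of $y=(y_1,\dots,y_T)$ is linear in $(P,Q,R)$, and this is the only structure we use.

In general, let $\Theta\subset\mathbb R^p$ be a convex body, and let $\theta\mapsto K(\theta)$ be an affine map into the symmetric $T\times T$ matrices. The map is arbitrary, but it is fixed before $y$ is drawn. On round $t$ the learner is shown the functions $K(\cdot)_{ts}$ for $s\le t$. Write $K^*=\mathbb E\,yy^\top$ and $\mathcal K=K(\Theta)\cup\{K^*\}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a known $\Gamma\ge\max\{T,p,4\}$ we assume the following.

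**(A1)** $y=\Phi\xi$ for a fixed unknown matrix $\Phi$. The coordinates of $\xi$ are independent, with mean zero, variance one and $\mathbb E\exp(\xi_i^2/4)\le2$.

**(A2)** Every matrix in $\mathcal K$ has its eigenvalues in $[1/\Gamma,\Gamma]$.

**(A3)** Some $\theta^*\in\Theta$ satisfies $\|K(\theta^*)-K^*\|\le\Gamma^{-7}$.

Gaussian variables and random signs both satisfy (A1). We write $\Lambda=\ln\Gamma$. The learner also knows a bound $Y^2\ge\max_t\mathbb Ey_t^2$, and $Y^2=\Gamma$ is always valid. The letter $C$ denotes absolute constants.

We count arithmetic operations on real numbers. The body $\Theta$ is given by a separation oracle, an inner ball and an outer ball, whose radii have ratio $\Gamma^{O(1)}$.

For a positive definite $H$, let $H_t$ be its leading $t\times t$ block. The best linear predictor under covariance $H$ and its error variance are

$$\mu_t(H)=H_{t,<t}H_{t-1}^{-1}\,y_{<t},\qquad \sigma_t^2(H)=H_{tt}-H_{t,<t}H_{t-1}^{-1}H_{<t,t}.$$

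In model (1) these are the outputs of the Kalman filter [13]. By the Cholesky factorization,

$$y_{\le t}^\top H_t^{-1}y_{\le t}=\sum_{s\le t}\frac{(y_s-\mu_s(H))^2}{\sigma_s^2(H)}. \tag{2}$$

Our learner outputs a prediction $\hat y_t$ and a variance $\hat\sigma_t^2$. Put $\mu_t^*=\mu_t(K^*)$ and $\sigma_t^*=\sigma_t(K^*)$. On an interval $I$ of rounds, the regrets for the squared loss and for twice the Gaussian log-loss are

$$\mathrm{Reg}^{\rm sq}_I=\sum_{t\in I}\big[(y_t-\hat y_t)^2-(y_t-\mu_t^*)^2\big],$$

$$\mathrm{Reg}^{\log}_I=\sum_{t\in I}\Big[\frac{(y_t-\hat y_t)^2}{\hat\sigma_t^2}-\frac{(y_t-\mu_t^*)^2}{\sigma_t^{*2}}+\ln\frac{\hat\sigma_t^2}{\sigma_t^{*2}}\Big].$$

## 3 Algorithm

Suppose that we currently predict with a matrix $H$. We need a tractable way to ask whether another matrix $J$ explains the data much better. Put $M=(H+J)/2$ and define

$$S_t(H,J)=y_{\le t}^\top\big(H_t^{-1}-M_t^{-1}\big)y_{\le t}-\mathrm{Tr}\big(H_t^{-1}M_t-I\big), \tag{3}$$

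with $S_0=0$. This is twice the Gaussian log-likelihood ratio of $M$ against $H$, with the log-determinant replaced by its tangent at $H$. Define also

$$g_t(H,J)=\tfrac12\,\mathrm{Tr}\Big[\big(H_t^{-1}y_{\le t}\,y_{\le t}^\top H_t^{-1}-H_t^{-1}\big)(J_t-H_t)\Big],$$

the derivative of the log-likelihood at $H$ in the direction $J-H$.

**Lemma 1.** *The function $J\mapsto S_t(H,J)$ is concave, and $S_t(H,J)\le g_t(H,J)$.*

*Proof.* We have $y^\top M^{-1}y=\max_a\,(2a^\top y-a^\top Ma)$, which is convex in $M$. The function $g_t(H,\cdot)$ is the tangent of $S_t(H,\cdot)$ at $H$. ∎

Next we choose $H$. Given a convex body $\mathcal C$, use affine coordinates in which the uniform distribution on $\mathcal C$ has mean zero and identity covariance. We call $\hat\theta$ a *center* of $\mathcal C$ if its norm in these coordinates is at most $1/10$. We use two known facts.

- The body contains the unit ball and lies in the ball of radius $p+1$ [14].
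- A halfspace containing a point of norm $r$ contains at least a fraction $1/e-r$ of the volume [5].

Centers of successively cut bodies can be found by averaging random samples [5]. The time is polynomial in $p$, $\Lambda$ and the number of cuts, and the total failure probability can be made at most $\Gamma^{-2}$.

**Lemma 2.** *Let $\hat\theta$ be a center of a convex body $\mathcal C\subseteq\Theta$, and put $\kappa=5p$.*

1. *A halfspace whose boundary passes through $\hat\theta$ contains at most $3/4$ of the volume of $\mathcal C$.*
2. *If $\theta^*\in\mathcal C$, then $K^*\preceq\kappa K(\hat\theta)$.*

*Proof.* The first claim holds because $1/e-1/10>1/4$.

For the second, the point $\hat\theta-(\theta^*-\hat\theta)/(3p)$ has norm at most $0.1+(p+1.1)/(3p)<1$. It therefore belongs to $\mathcal C$, and its matrix is positive definite. Since $K$ is affine, this gives $K(\theta^*)\preceq(3p+1)K(\hat\theta)$. Finally, $K^*-K(\theta^*)\preceq\Gamma^{-7}I\preceq K(\hat\theta)$. ∎

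We call the resulting algorithm KALCUT, and give it in Fig. 1. It uses the quantities

$$\beta=C_1p\Lambda,\qquad \tau=\kappa\beta,$$

where $C_1\ge1$ is the absolute constant of Lemma 3 below.

> **Parameters:** $\Theta,\ \Gamma,\ Y$
>
> **Initialize:** $\mathcal C=\Theta$. Now and after each cut, compute a center $\hat\theta$ of $\mathcal C$ and set $H=K(\hat\theta)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive row $t$ of $K(\cdot)$.
> 2. Find $\theta'\in\Theta$ that maximizes $S_{t-1}(H,K(\theta'))$ up to an additive error $\tau$. If the value is at least $60\tau$, replace $\mathcal C$ by $\{\theta\in\mathcal C: g_{t-1}(H,K(\theta))\ge0\}$ and repeat this step.
> 3. If $H_{tt}>2Y^2$, replace $\mathcal C$ by $\{\theta\in\mathcal C:K(\theta)_{tt}\le H_{tt}\}$ and return to step 2.
> 4. Output $\hat y_t=\mu_t(H)$ and $\hat\sigma_t^2=\sigma_t^2(H)$. Receive $y_t$.
>
> **Output:** $\hat\theta$, after running step 2 once more with $t=T+1$.

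*Figure 1: KALCUT. If a cut is requested after $28p\Lambda$ cuts have been made, or a center is not found within the allotted time, the algorithm keeps its current $H$ for all remaining rounds.*

Step 2 is a concave maximization, so the running time is polynomial in $T$, $p$ and $\Lambda$. In model (1), the predictions between two cuts are those of an ordinary Kalman filter.

## 4 Analysis

The matrix $H$ is chosen from the same labels on which it is tested, so we begin with a uniform concentration bound.

For a symmetric matrix $A$, let $\nu_2(A)$ and $\nu_\infty(A)$ be the Frobenius and operator norms of $K^{*1/2}AK^{*1/2}$. They depend only on the non-zero eigenvalues of $AK^*$. Let $\mathcal A$ contain the symmetric matrices of the following quadratic forms in $y$, for all $H,J\in\mathcal K$, all $t$ and all intervals $I$:

- the first term of (3);
- $\sum_{t\in I}\big[(y_t-\mu_t(H))^2-(y_t-\mu_t(J))^2\big]$;
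- $\sum_{t\in I}\big[(y_t-\mu_t(H))^2/\sigma_t^2(H)-(y_t-\mu_t(J))^2/\sigma_t^2(J)\big]$.

**Lemma 3.** *For a suitable absolute constant $C_1$, the following event $\mathcal E$ has probability at least $1-2\Gamma^{-2}$. We have $\|y\|^2\le\Gamma^4$, and every $A\in\mathcal A$ satisfies*

$$\big|y^\top Ay-\mathrm{Tr}(AK^*)\big|\le\sqrt\beta\,\nu_2(A)+\beta\,\nu_\infty(A)+1/\Gamma. \tag{4}$$

We prove this in App. A.1. The rest of the analysis is deterministic.

Let $\rho_1,\dots,\rho_t$ be the eigenvalues of $H_t^{-1/2}K_t^*H_t^{-1/2}$. We measure the error of $H$ by

$$\Delta_t(H)=\sum_{i=1}^t\frac{(\rho_i-1)^2}{\rho_i+1}.$$

The next lemma is the main step. It says that no challenger $J$ scores much more than $\Delta_t(H)$, while the true covariance scores a constant fraction of it.

**Lemma 4.** *Assume $\mathcal E$, and let $H\in\mathcal K$ satisfy $K^*\preceq\kappa H$. For all $t$ and all $J\in\mathcal K$:*

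1. $S_t(H,J)\le4\Delta_t(H)+4\tau$.
2. *If $\|J-K^*\|\le2\Gamma^{-7}$, then* $S_t(H,J)\ge\frac14\Delta_t(H)-3\tau$.

*Proof.* We restrict all matrices to their leading blocks and drop the index $t$. Put

$$G=H^{-1/2}K^*H^{-1/2},\qquad N=I-H^{1/2}M^{-1}H^{1/2}.$$

The eigenvalues $\lambda_i$ of $H^{-1/2}MH^{-1/2}$ are at least $1/2$. Those of $N$ are $1-1/\lambda_i$, so $\|N\|\le1$. The quadratic form in (3) has matrix $A=H^{-1/2}NH^{-1/2}$, and

$$\nu_2(A)=\|G^{1/2}NG^{1/2}\|_F,\qquad\nu_\infty(A)\le\|G\|\le\kappa.$$

Replacing $y^\top Ay$ by $\mathrm{Tr}(AK^*)$ in (3) gives

$$\bar S=\mathrm{Tr}(GN)-\sum_i(\lambda_i-1)=\mathrm{Tr}\big((G-I)N\big)-\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}. \tag{5}$$

By (4),

$$|S-\bar S|\le\sqrt\beta\,\nu_2(A)+\tau+1. \tag{6}$$

*Part 1.* Since $\lambda_i\ge1/2$, the last sum in (5) is at least $\frac12\|N\|_F^2$. Work in an eigenbasis of $G$. As $|N_{ii}|\le1$,

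$$(\rho_i-1)N_{ii}-\tfrac14N_{ii}^2\le\min\{(\rho_i-1)^2,|\rho_i-1|\}\le\frac{3(\rho_i-1)^2}{\rho_i+1}.$$

Hence $\bar S\le3\Delta-\frac14\|N\|_F^2$.

For $\rho>2$ we have $\rho\le6(\rho-1)^2/(\rho+1)$. Together with $(N^2)_{ii}\le1$ and $\rho_i\le\kappa$, this gives

$$\nu_2(A)^2=\sum_{i,j}\rho_i\rho_jN_{ij}^2\le\sum_i\rho_i^2\,(N^2)_{ii}\le4\|N\|_F^2+\sum_{i:\rho_i>2}\rho_i^2\le4\|N\|_F^2+6\kappa\Delta.$$

Substituting in (6),

$$S\le3\Delta+\Big(2\sqrt\beta\,\|N\|_F-\tfrac14\|N\|_F^2\Big)+\sqrt{6\tau\Delta}+\tau+1.$$

The bracket is at most $4\beta$, and $\sqrt{6\tau\Delta}\le\Delta+\frac32\tau$. Since $4\beta+1\le\tau$, part 1 follows.

*Part 2.* First take $J=K^*$. Then $\lambda_i=(1+\rho_i)/2$ and $N=(G-I)(G+I)^{-1}$, so (5) gives $\bar S=\Delta-\Delta/2$. Also

$$\nu_2(A)^2=\sum_i\frac{\rho_i^2(\rho_i-1)^2}{(\rho_i+1)^2}\le\kappa\Delta.$$

By (6),

$$S\ge\tfrac12\Delta-\sqrt{\tau\Delta}-\tau-1\ge\tfrac14\Delta-2\tau-1.$$

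Replacing $K^*$ by $J$ moves $M$ by at most $\Gamma^{-7}$. This changes $S$ by at most $\Gamma^{-7}(\Gamma^2\|y\|^2+T\Gamma)\le1$. Since $\tau\ge2$, part 2 follows. ∎

We next convert a bound on $\Delta$ into a bound on the regret. The hypothesis below stops one round before the end of the interval, because the last prediction is made before its label can be tested. Let

$$D_t(H)=\sum_{i=1}^t(\rho_i-1-\ln\rho_i)=2\,\mathrm{KL}\big(\mathcal N(0,K_t^*)\,\|\,\mathcal N(0,H_t)\big).$$

**Lemma 5.** *Every $H\in\mathcal K$ satisfies $D_t(H)\le12\Lambda\Delta_t(H)$.*

*Assume further that $\mathcal E$ holds, that $K^*\preceq\kappa H$, and that $\Delta_{b-1}(H)\le256\tau$. Suppose that the learner predicts with $H$ on $I=[a,b]$, and that $\sigma_t^2(H)\le v$ and $\sigma_t^{*2}\le v$ on $I$. Then*

$$\mathrm{Reg}^{\log}_I\le C\tau\Lambda,\qquad\mathrm{Reg}^{\rm sq}_I\le Cv\tau\Lambda.$$

We prove this in App. A.2. We can now state the main result. Its scale is

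$$v=\min\Big\{2Y^2,\ \max_{t,\,H\in\mathcal K}\sigma_t^2(H)\Big\}.$$

**Theorem 6.** *Assume (A1)–(A3). With probability at least $1-1/\Gamma$, KALCUT makes fewer than $28p\Lambda$ cuts, and on every interval $I$,*

$$\mathrm{Reg}^{\log}_I\le Cp^3\Lambda^3,\qquad\mathrm{Reg}^{\rm sq}_I\le C\,v\,p^3\Lambda^3.$$

*On the same event, its output satisfies $D_T(K(\hat\theta))\le Cp^2\Lambda^2$.*

*Proof.* With probability at least $1-3\Gamma^{-2}\ge1-1/\Gamma$, the event $\mathcal E$ holds and no computation of a center fails. Assume this, and define

$$\Theta_0=\theta^*+\Gamma^{-8}(\Theta-\theta^*).$$

By (A2) and (A3), every $\theta\in\Theta_0$ satisfies $\|K(\theta)-K^*\|\le2\Gamma^{-7}$.

*No cut removes a point of $\Theta_0$.* We argue by induction. Suppose that $\Theta_0\subseteq\mathcal C$. Then $K^*\preceq\kappa H$ by Lemma 2.

If step 2 cuts, part 1 of Lemma 4 gives $\Delta_{t-1}(H)\ge14\tau$. Lemma 1 and part 2 of Lemma 4 then give, for all $\theta\in\Theta_0$,

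$$g_{t-1}(H,K(\theta))\ge S_{t-1}(H,K(\theta))\ge\tfrac{14}4\tau-3\tau>0.$$

If step 3 cuts, then all $\theta\in\Theta_0$ satisfy $K(\theta)_{tt}\le Y^2+2\Gamma^{-7}\le2Y^2<H_{tt}$. Here we used $Y^2\ge1/\Gamma$.

In both cases the retained set is a halfspace that contains $\Theta_0$ and has $\hat\theta$ on its boundary.

*There are few cuts.* After $k$ cuts, Lemma 2 gives

$$(3/4)^k\ge\mathrm{vol}(\Theta_0)/\mathrm{vol}(\Theta)=\Gamma^{-8p}.$$

Thus $k\le8p\Lambda/\ln(4/3)<28p\Lambda$.

*The regret between cuts is small.* Suppose that $H$ is used to predict on round $b$. It passed step 2, so $S_{b-1}(H,K(\theta^*))\le61\tau$. Part 2 of Lemma 4 gives $\Delta_{b-1}(H)\le256\tau$. It also passed step 3, so $\sigma_b^2(H)\le H_{bb}\le2Y^2$. Hence $\sigma_b^2(H)$ and $\sigma_b^{*2}$ are both at most $v$.

The cuts divide $I$ into at most $28p\Lambda+1$ intervals, and Lemma 5 applies to each. Summing, with $\tau=5C_1p^2\Lambda$, gives the two regret bounds.

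Finally, the output passed step 2 at $t=T+1$, so $D_T\le12\Lambda\cdot256\tau$. ∎

We return to the drifting model. In both corollaries, each of $u_1$, $w_t$ and $n_t$ is a linear image of its own block of coordinates of a vector $\xi$ as in (A1). We assume that $\|x_t\|\le1$, and that for a known $B\ge2$,

$$0\preceq P,Q\preceq BI,\qquad 1/B\le R\le B. \tag{7}$$

**Corollary 7 (unknown covariances).** *In model (1), let $(x_t,A_t)$ be any fixed sequence with $\|A_tA_{t-1}\cdots A_s\|\le B$ for all $s\le t$. With probability at least $1-1/T$, KALCUT satisfies*

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\sum_{t=1}^T(y_t-\mu_t^*)^2+C\,v\,d^6\ln^3(dTB),$$

*where $\mu_t^*$ is the prediction of the Kalman filter that knows $P$, $Q$ and $R$. The log-loss regret obeys the same bound without the factor $v$. If $P$ and $Q$ are known to be diagonal, $d^6$ is replaced by $d^3$.*

*Proof.* Let $\Theta$ be the set (7). Then $p=d(d+1)+1$, or $p=2d+1$ in the diagonal case. Every $K(\theta)$ satisfies $K(\theta)\succeq I/B$ and has trace at most $2T^2B^3$. Apply Theorem 6 with $\Gamma=(2dTB)^3$. ∎

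The covariance is not linear in the dynamics. It becomes approximately linear after we add parameters.

**Corollary 8 (unknown dynamics).** *In model (1), let the inputs be any fixed sequence, and let $A_t=A$ be unknown. Suppose that $A=V\,\mathrm{diag}(A',A'')\,V^{-1}$ with real matrices, where*

- *$A'$ is diagonal with entries in $[-1,1]$;*
- *$\|A''\|\le1-\gamma$ for a known $\gamma\in(0,1]$;*
- *$\|V\|\,\|V^{-1}\|\le B$.*

*Then, with probability at least $1-1/T$, KALCUT has regret $v\cdot\mathrm{poly}(d,1/\gamma,\ln(TB))$ against the Kalman filter that knows $A$, $P$, $Q$ and $R$. Its running time is polynomial in $T$, $d$, $1/\gamma$ and $\ln B$.*

We prove this in App. A.3. The real modes need no stability margin.

We make three remarks. First, the parameters need not be identifiable. The inputs may avoid a direction for an arbitrarily long time, and labels may be missing in any fixed pattern (set $x_t=0$). The benchmark is the exact finite-time filter, rather than a steady-state approximation.

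Second, Theorem 6 does not use a finite-dimensional state. It covers Gaussian process regression with an unknown combination of $p$ kernels, and centered mixed models with $p$ variance components. For these models its last assertion gives a polynomial-time estimator from a *single* observed vector.

Third, the exponents are not known to be tight. For Gaussian labels, a Bayesian mixture over a grid has expected log-loss regret $O(p\Lambda)$, in time exponential in $p$. Regret of order $p\ln T$ is necessary for regular families [24].

## 5 Tuning against an Adversary

The bounds for LASER hold for arbitrary bounded labels. We now show that Corollary 7 has no efficient counterpart in that setting.

Let $K^Q$ be the covariance of model (1) with $A_t=I$, $P=Q$ and $R=1$. Abbreviate $\mu_t=\mu_t(K^Q)$ and $\sigma_t=\sigma_t(K^Q)$. On any label sequence, the Kalman filter predicts $\mu_t$. LASER predicts the value that the filter would fit if the current label were zero [20], so its matrix version predicts $\mu_t/\sigma_t^2$.

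Let $L_T(Q)$ be the *larger* of the cumulative squared losses of these two predictors. A hardness result for this benchmark therefore applies to each of them.

For $\|x_t\|\le1$ and $|y_t|\le1$, exponential weights [6] over a grid of clipped filters has loss at most

$$\min_{0\preceq Q\preceq I}L_T(Q)+O\big(d^2\ln(2dT)\big).$$

The obstacle below is thus purely computational.

**Assumption PRF.** There is a family $F_k:\{0,1\}^\lambda\to\{\pm1\}$ that is pseudorandom against polynomial-time algorithms. Each $F_k$ is computed by a branching program with inner nodes $1,\dots,n$, where $\lambda\le n\le\mathrm{poly}(\lambda)$. The program starts at node 1. Node $i$ reads an input bit $b$, and moves to

$$\mathrm{next}_k(i,b)\in\{i+1,\dots,n\}\cup\{+,-\}.$$

The position of the bit read at node $i$ is efficiently computable and does not depend on $k$.

By Barrington's theorem [3], this holds if there are pseudorandom functions in $\mathsf{NC}^1$. Such functions exist under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard [21].

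**Theorem 9.** *Under Assumption PRF, for every integer $c\ge1$, no randomized learner running in time $\mathrm{poly}(d,T)$ satisfies*

$$\mathbb E\sum_{t=1}^T(y_t-\hat y_t)^2\le d^c\min_{0\preceq Q\preceq I}L_T(Q)+d^c\,T^{1-1/c} \tag{8}$$

*on all fixed sequences with $x_t\in\{0,e_1,\dots,e_d\}$ and $y_t\in[-1,1]$.*

*Proof.* We construct a filter that evaluates the branching program. Set

$$h=n+1,\qquad d=2h,\qquad\varepsilon=d^{-c-1},\qquad m=h\varepsilon^{-4},\qquad\ell=4h^3m^2.$$

*The matrix.* For $\phi=(\phi_0,\dots,\phi_n)$, write $\phi_\pm=\pm\phi_0$. Let the rows of $Z\in\mathbb R^{d\times h}$ be the following linear functionals:

- the $2n$ *edges* $\phi_i-\phi_{\mathrm{next}_k(i,b)}$, indexed by $(i,b)$;
- the *source* $\phi_1$;
- the *output* $\phi_0/\varepsilon$.

Put $Q=ZZ^\top/\ell$. Its trace is $(4n+1+\varepsilon^{-2})/\ell\le1$, so $0\preceq Q\preceq I$.

The matrix $K^Q$ is the covariance of the following Gaussian model. A vector $\phi(t)$ performs a random walk from zero with step covariance $I/\ell$. The input $e_j$ observes the $j$-th functional of $\phi(t)$ with noise of variance one.

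*The sequence.* There are $r$ phases, which use distinct strings $\zeta\in\{0,1\}^\lambda$. A phase has three parts.

1. It begins with $\ell$ rounds with $x_t=0$ and $y_t=0$.
2. It continues with $m$ identical *sweeps*. A sweep presents the $n$ edges selected by $\zeta$ with label $0$, and the source with label $\varepsilon$.
3. It ends with a *challenge*, which presents the output with label $F_k(\zeta)$.

This sequence can be generated with oracle access to $F_k$.

*The labels have small energy.* Let $s_i\in\{\pm1\}$ be the terminal reached from node $i$ on input $\zeta$, so that $s_1=F_k(\zeta)$. The vector with $\phi_0=\varepsilon s_1$ and $\phi_i=\varepsilon s_1s_i$ fits every label of the phase exactly.

By (2) and the dual form of ridge regression,

$$\sum_t\frac{(y_t-\mu_t)^2}{\sigma_t^2}=\min_{\phi(\cdot):\,\phi(0)=0}\ \sum_t\Big[\ell\,\|\phi(t)-\phi(t-1)\|^2+\big(y_t-x_t^\top Z\phi(t)\big)^2\Big].$$

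Let $\phi$ move at constant speed to the fitting vector during the first $\ell$ rounds of each phase, and then stay there. This shows that

$$\sum_t\frac{(y_t-\mu_t)^2}{\sigma_t^2}\le4h\varepsilon^2r. \tag{9}$$

*The variances are small.* The numbers $\sigma_t^2$ do not depend on the labels. We may therefore bound them by exhibiting estimators in the Gaussian model.

The selected edges form a spanning tree on $\{0,\dots,n\}$. So each coordinate of $\phi$ is a signed sum of at most $h$ distinct functionals of a sweep. Estimate its value at the challenge by averaging the corresponding signed sums of labels over the $m$ sweeps. The observation noise contributes variance at most $h/m=\varepsilon^4$. Each functional in a sweep has norm at most $\sqrt2$, and at most $2hm$ rounds elapse. The motion of $\phi$ thus contributes at most $2h^2\cdot2hm/\ell\le\varepsilon^4$.

At a challenge, each coordinate therefore has conditional variance at most $2\varepsilon^4$, and $\sigma_t^2\le1+2\varepsilon^2$. A phase has at most $2\ell$ rounds, so each coordinate always has conditional variance at most $3$. Hence $\sigma_t^2\le13$ on every round.

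For the source in sweep $i\ge2$, averaging its earlier labels in the phase gives

$$\sigma_t^2-1\le\frac1{i-1}+\frac{hm}{\ell}\le\frac2{i-1}.$$

*Both predictors have small loss.* By (9), the Kalman filter loses at most $52h\varepsilon^2r$. For LASER, convexity of the square gives

$$\Big(y_t-\frac{\mu_t}{\sigma_t^2}\Big)^2\le\frac{(y_t-\mu_t)^2}{\sigma_t^2}+\Big(1-\frac1{\sigma_t^2}\Big)y_t^2.$$

Only the source and the challenge have non-zero labels. The last term therefore sums to at most $(5+2\ln m)\varepsilon^2$ in each phase. We conclude that $d^cL_T(Q)\le r/4$ for large $\lambda$.

*The distinguisher.* Take $r=(8d^c\ell)^c$, which is polynomial in $\lambda$. Since $T\le2\ell r$,

$$d^cT^{1-1/c}\le2d^c\ell\,r^{1-1/c}=r/4.$$

A learner satisfying (8) thus has expected loss at most $r/2$.

Given an oracle, run the learner on the sequence above and clip its predictions to $[-1,1]$. Accept with probability equal to one quarter of its average loss on the challenges. If the oracle is $F_k$, we accept with probability at most $1/8$. If it is a random function, each challenge label is a fresh random sign, and we accept with probability at least $1/4$. This contradicts Assumption PRF. ∎

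The inputs in this proof do not depend on the key. If the labels are instead drawn from model (1), with the same inputs and the same $Q$, then Corollary 7 applies and the problem is tractable.

## 6 Related Work

Worst-case bounds for drifting regression compare the learner with a sequence of weight vectors and charge for its movement [20]. Algorithms that adapt to the amount of movement were given by Baby and Wang [2], by Jacobsen and Cutkosky [12], and with the optimal dependence on the dimension by Li et al. [17]. These results need no stochastic assumption. Their regret is linear in $T$ under drift of constant size, and they do not guarantee that the learner matches the best-tuned filter. Theorem 9 shows that, for matrix-valued tuning, no efficient worst-case algorithm can give that guarantee.

Adaptive Kalman filtering goes back to the filter banks of Magill [18] and the correlation method of Mehra [19]. Bélanger [4] treated time-varying systems, and Duník et al. [8] survey the area. The guarantees known to us are asymptotic and require identifiability. De Vilmarest and Wintenberger [7] give a variational method for tracking the variances in model (1).

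Polylogarithmic regret against the Kalman filter of an unknown time-invariant system was proved by Tsiamis and Pappas [27] and by Ghai et al. [9], with bounds that depend on the forgetting rate of the filter. Rashidinejad et al. [23] removed this dependence for filters with real eigenvalues. Pai and Zheng [22] treat non-stochastic disturbances. These works learn the dynamics as well as the noise, and some allow undamped oscillations, which Corollary 8 does not. They all rely on a constant observation matrix. Expanding the powers of real eigenvalues in a small fixed basis, as we do in Corollary 8, is the idea behind the spectral filtering of Hazan et al. [11].

Linear covariance models were studied by Anderson [1]. Zwiernik et al. [29] showed that their likelihood is concave on a useful region when the number of independent samples is a sufficiently large multiple of the dimension. We have one sample, of dimension $T$.

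Several of our tools are standard. Linearizing the log-determinant is the basis of majorization algorithms for variance components [28]. Cutting through approximate centroids is due to Bertsimas and Vempala [5], and Lee and Valiant [16] used cutting planes for star-convex functions. What we add is the observation that the center dominates the true covariance (Lemma 2), and its use to certify cuts made from reused, dependent data (Lemma 4). Theorem 9 follows the approach of Kearns and Valiant [26] to the hardness of learning. Its encoding of a branching program by linear constraints is that of span programs [15].

## 7 Summary and Conclusions

We showed that the whole covariance of the drift can be learned online, in polynomial time, at a polylogarithmic cost in regret. The result holds for every fixed input sequence and every linear covariance model. For adversarial labels the same task is cryptographically hard, although it is statistically easy.

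Three questions remain open. The first is whether an efficient algorithm can reduce our bound $p^3\Lambda^3$ to the statistical limit $p\Lambda$. The second is whether the inputs may depend on earlier labels, as they do in autoregression and control; Lemma 3 does not allow this. The third is whether Corollary 8 extends to unknown dynamics with many undamped oscillations.

## A Proofs

### A.1 Proof of Lemma 3

We have $\mathbb E\|y\|^2\le T\Gamma\le\Gamma^2$. By Markov's inequality, $\|y\|^2\le\Gamma^4$ with probability at least $1-\Gamma^{-2}$.

The Hanson–Wright inequality [25] gives an absolute constant $c_0>0$ such that, for $\xi$ as in (A1) and any fixed symmetric $U$,

$$\Pr\Big[\,|\xi^\top U\xi-\mathrm{Tr}\,U|>\sqrt\beta\,\|U\|_F+\beta\|U\|\,\Big]\le2e^{-c_0\beta}.$$

The matrix $U=\Phi^\top A\Phi$ has the same non-zero eigenvalues as $AK^*$. So for each fixed $A$, inequality (4) holds without its last term, except with probability $2e^{-c_0\beta}$.

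The set $K(\Theta)$ lies in an affine space of dimension at most $p$, and has diameter at most $\Gamma$ in operator norm. For any $q\ge1$ it has a $\Gamma^{-q}$-net of size at most $(3\Gamma^{q+1})^p$. Add $K^*$ to this net. Take a union bound over all pairs $H,J$ in the net, all times and all intervals. There are $\Gamma^{O(qp)}$ events, so some $C_1=O(q)$ makes the total failure probability at most $\Gamma^{-2}$.

Each matrix in $\mathcal A$ is built from blocks of $H$, $J$ and $M$ and the inverses of their leading blocks. For the third kind of form this follows from (2). By (A2), the matrix is $\Gamma^{C}$-Lipschitz in $(H,J)$. Also $\nu_\infty(A)\le\nu_2(A)\le\Gamma^2\|A\|$ and $\beta\le C_1\Gamma^2$.

Moving $H$ and $J$ to their nearest net points therefore changes the two sides of (4) by a total of at most $C_1\Gamma^{C-q}$, where $C$ does not depend on $q$. Since $\Gamma\ge4$ and $C_1=O(q)$, this is at most $1/\Gamma$ when $q$ is a large absolute constant. ∎

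### A.2 Proof of Lemma 5

By (A2), every $\rho_i$ is at least $\Gamma^{-2}$. For such $\rho$ we claim that

$$\rho-1-\ln\rho\le12\Lambda\,\frac{(\rho-1)^2}{\rho+1}.$$

For $\rho\ge1$ this follows from $\ln\rho\ge2(\rho-1)/(\rho+1)$. For $1/2\le\rho\le1$ it follows from $-\ln\rho\le1/\rho-1$. For $\rho<1/2$, the left side is at most $2\Lambda$ and the fraction is at least $1/6$. Summing proves the first assertion.

Let $H=FF^\top$ and $K^*=F_*F_*^\top$ be the Cholesky factorizations. Put $W=F^{-1}F_*$ and $z=F_*^{-1}y$. Then $W$ is lower triangular, $\|W\|^2\le\kappa$, and

$$y_t-\mu_t^*=\sigma_t^*z_t,\qquad y_t-\mu_t(H)=\sigma_t(H)\,(Wz)_t,\qquad W_{tt}=\sigma_t^*/\sigma_t(H).$$

The numbers $\rho_1,\dots,\rho_t$ are the eigenvalues of $W_tW_t^\top$. Hence

$$D_t(H)=\sum_{s\le t}\Big[\sum_{j<s}W_{sj}^2+\big(W_{ss}^2-1-\ln W_{ss}^2\big)\Big], \tag{10}$$

and both terms in each bracket are non-negative. Row $b$ contributes at most $\kappa+2\Lambda$. Therefore

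$$D:=D_b(H)\le12\Lambda\cdot256\tau+\kappa+2\Lambda\le C\tau\Lambda.$$

Let $\Pi$ be the projection onto the coordinates in $I$. Write $\Pi W=\Omega+E$, with $\Omega$ diagonal and $E$ strictly lower triangular. Then

$$\|\Omega\|\le\sqrt\kappa,\qquad\|E\|\le2\sqrt\kappa,\qquad\|E\|_F^2\le D.$$

The vector $z$ has identity covariance. So if a form in $\mathcal A$ is written as $z^\top Uz$ with $U$ symmetric, (4) gives

$$z^\top Uz\le\mathrm{Tr}\,U+\sqrt\beta\,\|U\|_F+\beta\|U\|+1/\Gamma. \tag{11}$$

*Squared loss.* Let $\Sigma=\Pi\,\mathrm{diag}(\sigma_t^2(H))$, so that $\|\Sigma\|\le v$. Then $\mathrm{Reg}^{\rm sq}_I=z^\top Uz$, where

$$U=E^\top\Sigma E+E^\top\Sigma\Omega+\Omega\Sigma E.$$

The last two terms have zero diagonal. Thus $\mathrm{Tr}\,U\le vD$, $\|U\|_F\le4v\sqrt{\kappa D}$ and $\|U\|\le8v\kappa$. Since $v\ge1/\Gamma$, (11) gives

$$\mathrm{Reg}^{\rm sq}_I\le v\big(D+4\sqrt{\tau D}+8\tau+1\big)\le Cv\tau\Lambda.$$

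*Log-loss.* Here $\mathrm{Reg}^{\log}_I=z^\top Uz-\sum_{t\in I}\ln W_{tt}^2$, where

$$U=E^\top E+E^\top\Omega+\Omega E+(\Omega^2-\Pi).$$

By (10), $\mathrm{Tr}\,U-\sum_{t\in I}\ln W_{tt}^2\le D$. For $0<w\le\kappa$ we have $(w-1)^2\le2\kappa(w-1-\ln w)$, so $\|\Omega^2-\Pi\|_F^2\le2\kappa D$. Thus $\|U\|_F\le6\sqrt{\kappa D}$ and $\|U\|\le9\kappa$. By (11),

$$\mathrm{Reg}^{\log}_I\le D+6\sqrt{\tau D}+9\tau+1\le C\tau\Lambda.\qquad∎$$

### A.3 Proof of Corollary 8

Take $\Gamma=(2dTB/\gamma)^{q}$ for a large absolute constant $q$. We construct $m=O(\Lambda^2+\Lambda/\gamma)$ known functions $\varphi_j$ with $|\varphi_j(k)|\le e$, and unknown matrices $M_j$ with $\|M_j\|\le B$, such that

$$\Big\|A^k-\sum_{j=1}^m\varphi_j(k)M_j\Big\|\le\Gamma^{-8}\qquad(0\le k<T). \tag{12}$$

For the block $A''$, use the indicators of the first $O(\Lambda/\gamma)$ values of $k$. The matching matrices are $V\,\mathrm{diag}(0,(A'')^k)\,V^{-1}$, and the later powers are negligible.

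For the block $A'$, cover $[-1,1]$ by $O(\ln 2T)$ intervals of the form $|\lambda-\lambda_0|\le r/2$, where $|\lambda_0|\le1$ and $r=1+1/T-|\lambda_0|$. On such an interval,

$$\lambda^k=\sum_{j\ge0}\Big[\binom kj\lambda_0^{k-j}r^j\Big]\Big(\frac{\lambda-\lambda_0}{r}\Big)^j.$$

We have $|z^k|\le e$ on the disc $|z-\lambda_0|\le r$. By Cauchy's estimate, each bracket is at most $e$ in absolute value, so $O(\Lambda)$ terms give the accuracy needed in (12). These brackets are the remaining functions $\varphi_j$.

Assign each eigenvalue of $A'$ to one interval. The matrix that matches the $j$-th bracket of an interval is $V\,\mathrm{diag}(A'_j,0)\,V^{-1}$. Here $A'_j$ is diagonal, with entry $((\lambda-\lambda_0)/r)^j$ at each eigenvalue $\lambda$ assigned to that interval, and zero elsewhere. This proves (12).

Write $w_1=u_1$, and let $\bar w_s\in\mathbb R^{md}$ stack the vectors $M_jw_s$. Replacing $A^{t-s}$ by its approximation in $u_t=\sum_{s\le t}A^{t-s}w_s$ gives the model

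$$\tilde y_t=\sum_{s\le t}\big(\varphi(t-s)\otimes x_t\big)^\top\bar w_s+n_t.$$

Its covariance $K(\theta)$ is linear in $\theta=(\mathrm{Cov}\,\bar w_1,\mathrm{Cov}\,\bar w_2,R)$, and its first $t$ rows and columns are known on round $t$.

Let $\Theta$ allow any two positive semidefinite matrices of norm at most $mB^3$, and any $R\in[1/B,B]$. Then $p=O(m^2d^2)$. All matrices in $\mathcal K$ have eigenvalues between $1/B$ and $\mathrm{poly}(T,m,B)$. By (12), the true parameter satisfies $\|K(\theta^*)-K^*\|\le\Gamma^{-8}\,\mathrm{poly}(T,B)$. For large $q$ we therefore have $p\le\Gamma$, (A2) and (A3), and Theorem 6 applies. ∎
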